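# Convergence exponents of the half-shrinkage regularized alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Applied to $l_{1/2}$-regularized least squares, the regularized alternating direction method of multipliers of Jian, Zhang and Chao becomes a half-shrinkage iteration (HRADMM). We determine which convergence rates this iteration can have when the penalty parameter exceeds 2 and the regularization matrix is positive semidefinite. Every sequence converges either linearly or with an error of exact order $k^{-\sigma}$. The exponents $\sigma$ that occur are precisely $1$ and the rational numbers in $(0,\frac12]$. If the limit is not a strict saddle point, then only $\sigma=1$ is possible, whatever the data and the dimension. Each exponent is attained from the zero initial point, on a problem whose size depends on the exponent.

**Keywords:** Alternating direction method of multipliers; Half-shrinkage operator; Convergence rate; Łojasiewicz inequality; Center manifold

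## 1 Introduction

A standard nonconvex model of compressed sensing is

$$\min\ \Phi(x):=f(x)+\|Dx-b\|^2,\qquad f(x):=\gamma\sum_{i=1}^n|x_i|^{1/2},\tag{1}$$

where $D\in R^{m\times n}$, $b\in R^m$ and $\gamma>0$. With the residual as a second variable, it reads

$$\min\ f(x)+\|y\|^2\quad\text{s.t. } Dx-y=b,\tag{2}$$

and the augmented Lagrangian function with penalty parameter $\beta>0$ is

$$\mathcal L_\beta(x,y,\lambda)=f(x)+\|y\|^2-\langle\lambda,Dx-y-b\rangle+\frac\beta2\|Dx-y-b\|^2.\tag{3}$$

Jian, Zhang and Chao [1] studied a regularized alternating direction method of multipliers (ADMM), which for (2) takes the form

$$\begin{cases}x^{k+1}\in\arg\min\{\mathcal L_\beta(x,y^k,\lambda^k)+\frac12\|x-x^k\|_G^2\},\\ y^{k+1}=\arg\min\{\mathcal L_\beta(x^{k+1},y,\lambda^k)\},\\ \lambda^{k+1}=\lambda^k-\beta(Dx^{k+1}-y^{k+1}-b).\end{cases}\tag{4}$$

For $G=\alpha I-\beta D^\top D$ with $\alpha>0$, the first subproblem is solved by the half-shrinkage operator $H$ of [2]. The resulting algorithm, called HRADMM in [1], is

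$$\begin{cases}x^{k+1}=H\bigl(x^k+\frac1\alpha D^\top[\lambda^k-\beta(Dx^k-y^k-b)]\bigr),\\ y^{k+1}=\frac1{2+\beta}\bigl(\beta(Dx^{k+1}-b)-\lambda^k\bigr),\\ \lambda^{k+1}=\lambda^k-\beta(Dx^{k+1}-y^{k+1}-b).\end{cases}\tag{5}$$

In an experiment with $b=0$, the authors of [1] found HRADMM to be faster than its soft-shrinkage counterpart for the $l_1$ model. The latter converges linearly for all data when $G\succeq0$ [3]. This raises a question: *which convergence rates can HRADMM have?*

Convergence of nonconvex ADMM is by now well studied [1, 4–7]. The general rate estimates [5, 7] are upper bounds in terms of an unspecified Łojasiewicz exponent, as are those for reweighted methods in [8]. More is known at nondegenerate points of (1). Zeng et al. [9] gave conditions for eventual linear convergence of iterative half thresholding. Hu et al. [10] showed that the Hessian on the support is positive definite at every nonzero local minimizer, and deduced linear convergence of descent methods to local minimizers. Li et al. [11] computed the Kurdyka–Łojasiewicz exponent when this Hessian is nonsingular. These results do not identify the rate at a degenerate limit.

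We answer the question for $\beta>2$ and $G\succeq0$. This includes the range $\beta>4$, $G\succeq0$ covered by the theory in [1]. Put

$$\Sigma:=\{1\}\cup\bigl(\mathbb Q\cap(0,\tfrac12]\bigr).\tag{6}$$

Theorem 3.1 shows that a sequence which does not converge linearly has an error of exact order $k^{-\sigma}$ with $\sigma\in\Sigma$. Thus no rate lies strictly between $k^{-1}$ and $k^{-1/2}$. Moreover, $\sigma=1$ unless the limit is a strict saddle point. Theorem 4.1 shows that every $\sigma\in\Sigma$ occurs, even with prescribed $\alpha,\beta,\gamma$, an invertible matrix $D$ and the zero initial point.

Power laws with rational exponents are known for analytic gradient flows through the work of Kurdyka, Mostowski and Parusiński [12] and of Choi and Hung [13]. Lemmas 3.3 and 3.4 adapt their ideas to discrete time. Our contribution is to determine which exponents occur. The sign of the fourth derivative of $\sqrt t$, used in Lemma 3.5, was exploited at local minimizers in [10]. The topological step in Lemma 4.3 is a covering argument of the kind developed in [14].

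Section 2 collects the tools. Section 3 restricts the possible rates, and Sect. 4 constructs problems that attain them. Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean or spectral, and $\|x\|_G^2=x^\top Gx$. We write $a\asymp a'$ if $a/a'$ eventually lies between two positive constants. A sequence converges *linearly* if its distance to the limit is $O(\vartheta^k)$ for some $\vartheta<1$. The value of a quantity $a$ after one iteration is $a^+$, and $\Delta a=a^+-a$.

**Definition 2.1** ([2]) Let $\kappa=(\gamma/\alpha)^{2/3}$. The half-shrinkage operator $H$ applies the following odd function $h$ to each coordinate. For $0\le t\le\frac32\kappa$, $h(t)=0$. For $t>\frac32\kappa$, $h(t)$ is the unique solution $x>\kappa$ of

$$x+\frac{\gamma}{2\alpha\sqrt x}=t.\tag{7}$$

The number $h(t)$ minimizes $\gamma|x|^{1/2}+\frac\alpha2(x-t)^2$. On $(\frac32\kappa,\infty)$, the function $h$ is analytic and $h'>0$.

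**Definition 2.2** Let $S$ be the support of $x^*$, and let $\Phi_S$ be the restriction of $\Phi$ to the vectors supported in $S$. We call $x^*$ a *stationary point* if $\nabla\Phi_S(x^*)=0$, and a *strict saddle point* if, in addition, $\nabla^2\Phi_S(x^*)$ has a negative eigenvalue. The origin is stationary and is not a strict saddle point.

**Lemma 2.1** (Łojasiewicz and Bochnak–Łojasiewicz inequalities; see [12, 15]) *Let $V$ be real analytic near $0$ with $V(0)=0$. Then there is $\vartheta\in(\frac12,1)$ such that, near $0$,*

$$\|\nabla V(w)\|\ge|V(w)|^\vartheta,\qquad \|w\|\,\|\nabla V(w)\|\ge\tfrac12|V(w)|.$$

**Lemma 2.2** ([16, 17])

(i) *Over a sufficiently short interval $(0,r_1)$, a bounded semialgebraic subset of $R^2$ is a finite union of graphs $\{t=a(r)\}$ and bands $\{a(r)<t<a'(r)\}$ of semialgebraic functions. A positive semialgebraic function on $(0,r_1)$ is $\asymp r^l$ as $r\downarrow0$, for some $l\in\mathbb Q$.*

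(ii) *A surjective semialgebraic map has a semialgebraic right inverse.*

(iii) *If $w(r,t)$ is a semialgebraic map on a band, then there is $N$ such that, for each $r$, the domain of $w(r,\cdot)$ consists of finitely many points and at most $N$ intervals on which $w(r,\cdot)$ is $C^1$ with monotone coordinates.*

**Lemma 2.3** ([18, Theorem 2.9]) *Let $\mathcal V$ be continuous and semialgebraic, and let $\{w^k\}$ be a bounded sequence of points near which $\mathcal V$ is $C^1$. Suppose that, for some $c,C>0$,*

$$\mathcal V(w^k)-\mathcal V(w^{k+1})\ge c\|w^{k+1}-w^k\|^2,\qquad\|\nabla\mathcal V(w^{k+1})\|\le C\|w^{k+1}-w^k\|.$$

*Then $\{w^k\}$ converges.*

**Lemma 2.4** (Center manifold theorem [19]) *A smooth local diffeomorphism $T$ with a fixed point has a locally invariant $C^2$ manifold through that point. Its tangent space there is the sum of the generalized eigenspaces of the Jacobian for the eigenvalues of modulus one.*

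## 3 Convergence rate analysis

In this section, $\{z^k=(x^k,y^k,\lambda^k)\}$ is generated by (5) from an arbitrary initial point, under the following condition.

**Assumption 3.1** $\beta>2$ and $G=\alpha I-\beta D^\top D\succeq0$.

Let $\rho=\frac2{2+\beta}\in(0,\frac12)$. For $k\ge1$, (5) gives $\lambda^k=-2y^k$ and

$$\lambda^k=\rho\lambda^{k-1}+\rho\beta(b-Dx^k),\qquad x^{k+1}=H\Bigl(x^k+\frac1\alpha D^\top(2\lambda^k-\lambda^{k-1})\Bigr).\tag{8}$$

The triples with $\lambda=-2y$ have the affine coordinates $x$ and $e:=Dx-y-b$. In these coordinates, one iteration is the map $T(x,e)=(x^+,e^+)$ with

$$x^+=H\Bigl(x-\frac1\alpha D^\top[2(Dx-b)+(\beta-2)e]\Bigr),\qquad e^+=\rho(e+D\Delta x).\tag{9}$$

We begin with a variant of [1, Lemma 3.1].

**Lemma 3.1** *There are $c_0,c_1>0$ such that $\mathcal V(x,e):=\Phi(x)+c_0\|e\|^2$ satisfies, for all $(x,e)$,*

$$\mathcal V(x^+,e^+)\le\mathcal V(x,e)-c_1\bigl(\|\Delta x\|^2+\|\Delta e\|^2\bigr).\tag{10}$$

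*Proof* When $\lambda=-2y$, one has $\mathcal L_\beta=\Phi(x)+(\frac\beta2-1)\|e\|^2$. The $x$-step lowers $\mathcal L_\beta$ by at least $\frac12\|\Delta x\|_G^2$. The $y$-step lowers it by $(1+\frac\beta2)\|\Delta y\|^2$, and the $\lambda$-step raises it by $\frac4\beta\|\Delta y\|^2$.

Put $\delta=\frac{\beta^2}8(1+\frac\beta2-\frac4\beta)>0$ and $c_0=\frac\beta2-1+\delta$. Since $\Delta y=\frac\beta2e^+$, we get

$$\mathcal V(x^+,e^+)\le\mathcal V(x,e)-\tfrac12\|\Delta x\|_G^2-\delta\bigl(\|e\|^2+\|e^+\|^2\bigr).$$

Now (10) follows from $\alpha\|\Delta x\|^2=\|\Delta x\|_G^2+\beta\|D\Delta x\|^2$ and $D\Delta x=e^+/\rho-e$. □

**Lemma 3.2** *The sign pattern of $x^k$ is eventually constant, $x^k$ converges to a stationary point $x^*$ with that pattern, and $e^k\to0$.*

*Proof* The function $\mathcal V$ is nonnegative and coercive. By (10), the sequence is bounded and its steps tend to zero. Nonzero entries of $x^k$, $k\ge1$, exceed $\kappa$ in modulus, so the sign pattern is eventually constant. If the final support is empty, then eventually $e^{k+1}=\rho e^k$, and the convergence is linear.

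Otherwise, discard finitely many iterates, delete the columns of $D$ outside the support, and change the signs of columns so that all entries of $x^k$ exceed $\kappa$. Assumption 3.1 is preserved. By (7) and (9),

$$\begin{cases}\alpha\Delta x+\nabla f(x^+)-\nabla f(x)=-\nabla\Phi(x)-(\beta-2)D^\top e,\\ (1-\rho)e=\rho D\Delta x-\Delta e.\end{cases}\tag{11}$$

Since $\nabla f$ is Lipschitz continuous on $[\kappa,\infty)^n$, both $\nabla\mathcal V(x,e)$ and $\nabla\mathcal V(x^+,e^+)$ are $O(\|\Delta x\|+\|\Delta e\|)$. Lemma 2.3 gives convergence, and $\nabla\mathcal V$ vanishes at the limit. □

For the next three lemmas we assume $x^*\ne0$ and keep the normalization made in this proof. Set

$$w=(x-x^*,e),\qquad V(w)=\mathcal V(x,e)-\Phi(x^*),$$

and write $V_k=V(w^k)$, $r_k=\|w^k\|$ and $\varepsilon_k=\|w^{k+1}-w^k\|$. The function $V$ is semialgebraic and analytic near $0$, and $V(w)=O(\|w\|^2)$. Up to constant factors, $r_k$ equals $\|z^k-z^*\|$, where $z^*=\lim z^k$. We have shown that, for some $c>0$,

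$$V_k-V_{k+1}\ge c\,\varepsilon_k^2,\qquad\varepsilon_k\ge c\,\|\nabla V(w^k)\|.\tag{12}$$

For $M>0$ and a small $r_0>0$, consider the set

$$E_M=\bigl\{w:\ \|w\|\le r_0,\ V(w)>0,\ \|w\|\,\|\nabla V(w)\|\le MV(w)\bigr\}.$$

**Lemma 3.3** *There are a finite set $\Lambda\subset\mathbb Q$ and $C>0$ such that every $w\in E_M$ close to $0$ satisfies $C^{-1}\|w\|^l\le V(w)\le C\|w\|^l$ for some $l\in\Lambda$.*

We call such a point a point of *type* $l$.

*Proof* Apply Lemma 2.2(i) to the image of $E_M$ under $w\mapsto(\|w\|,V(w))$. It suffices to show that $a'(r)/a(r)$ is bounded for each band.

By Lemma 2.2(ii), there is a semialgebraic map $w(r,t)\in E_M$ on the band with $\|w\|=r$ and $V(w)=t$. Wherever it is differentiable in $t$,

$$\frac1t=\frac{\langle\nabla V(w),\partial_tw\rangle}t\le\frac Mr\|\partial_tw\|.$$

By Lemma 2.2(iii), $\int\|\partial_tw\|\,dt\le2N(n+m)r$. Hence $a(r)>0$ and $\log(a'(r)/a(r))\le2MN(n+m)$. □

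**Lemma 3.4** *Suppose that $\{w^k\}$ does not converge linearly. Then there is a rational $l>2$ such that $r_k\asymp k^{-1/(l-2)}$ and $V_k\asymp r_k^l$. Moreover, $\|\nabla V(w^k)\|=O(r_k^{l-1})$ along a subsequence.*

*Proof* We have $V_k>0$ for all $k$, since otherwise (12) makes the sequence eventually constant. By concavity, (12) and Lemma 2.1, for large $k$,

$$V_k^{1-\vartheta}-V_{k+1}^{1-\vartheta}\ge(1-\vartheta)c^2\varepsilon_k.$$

Summing gives $r_k=O(V_k^{1-\vartheta})$. Fix $\bar l>1/(1-\vartheta)$, so that $V_k/r_k^{\bar l}\to\infty$, and take $M=\bar l/c^2$.

If $k$ is large and $w^k\notin E_M$, then (12) gives $0<V_{k+1}\le V_k(1-\bar l\varepsilon_k/r_k)$. Also $r_{k+1}\ge r_k-\varepsilon_k$. Bernoulli's inequality then yields

$$\frac{V_{k+1}}{r_{k+1}^l}\le\frac{V_k}{r_k^l}\qquad(w^k\notin E_M,\ 1\le l\le\bar l).\tag{13}$$

The case $l=\bar l$ shows that $w^k\in E_M$ infinitely often. Let $l$ be the smallest type that occurs infinitely often. Then $2\le l<\bar l$. Put $U_k=V_k/r_k^l$. At points of type greater than 2, the bound $c\varepsilon_k^2\le V_k$ gives $\varepsilon_k=o(r_k)$, so $U_{k+1}\le2U_k$ there for large $k$.

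We claim that $U_k\ge C^{-1}$ for all large $k$. Suppose that $U_k<C^{-1}$ for a sufficiently large $k$. Either $w^k\notin E_M$, and then $U_{k+1}\le U_k$, or $w^k$ has a type $l'>l$, and then $U_{k+1}\le2Cr_k^{l'-l}<C^{-1}$. By induction, type $l$ never occurs again. This contradiction proves the claim.

The claim, (12) and the second inequality of Lemma 2.1 give

$$V_k-V_{k+1}\ge c'V_k^{2-2/l}$$

with $c'>0$. If $l=2$, then $V_k$ and $r_k$ tend to zero linearly, which is excluded. So $l>2$, and $V_k^{-(1-2/l)}$ increases by at least a fixed amount at each step. Hence $r_k=O(V_k^{1/l})=O(k^{-1/(l-2)})$.

At every sufficiently late visit to $E_M$, we now have $U_k\le C$ and $U_{k+1}\le2C$. By (13), $\{U_k\}$ is bounded. Thus $V_k\asymp r_k^l$, and consequently $r_{k+1}/r_k\to1$. For large $k$, we can therefore choose $j<k$ with $2r_k\le r_j\le4r_k$. The Cauchy–Schwarz inequality gives

$$r_k\le r_j-r_k\le\sum_{i=j}^{k-1}\varepsilon_i\le(kV_j/c)^{1/2}=O\bigl(k^{1/2}r_k^{l/2}\bigr).$$

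This is the required lower bound on $r_k$. The gradient bound holds at the visits to $E_M$. □

The next lemma restricts the exponent.

**Lemma 3.5** *In Lemma 3.4, either $l=3$ or $l\ge4$. If $Q:=\nabla^2\Phi(x^*)\succeq0$, then $l=3$.*

*Proof* We work along the subsequence and omit the index. Since $\|e\|=O(r^{l-1})$ and $2l-2>l$, the vector $v=x-x^*$ satisfies

$$\|v\|\asymp r,\qquad\Phi(x)-\Phi(x^*)\asymp r^l,\qquad\|\nabla\Phi(x)\|=O(r^{l-1}).$$

The Taylor expansion of $\Phi$ is

$$\Phi(x)-\Phi(x^*)=\tfrac12v^\top Qv+P_3(v)-P_4(v)+O(r^5),$$

where $P_3$ is a cubic form and $P_4(v)=\frac{5\gamma}{128}\sum_i(x_i^*)^{-7/2}v_i^4\asymp r^4$.

Write $v=u+u'$ with $u\in\ker Q$ and $u'\perp\ker Q$. From $Qu'=\nabla\Phi(x)+O(r^2)$ we get $u'=O(r^{l-1}+r^2)$. Hence $r^l=O(r^{2l-2}+r^3)$, which forces $l\ge3$.

Assume that $l>3$. Then $u'=O(r^2)$ and

$$\Phi(x)-\Phi(x^*)=P_3(u)+\tfrac12u'^\top Qu'+\langle\nabla P_3(u),u'\rangle-P_4(v)+O(r^5).\tag{14}$$

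Let $P$ be the restriction of $P_3$ to $\ker Q$. Projecting $\nabla\Phi(x)$ onto $\ker Q$ gives $\nabla P(u/r)=O(r^{l-3}+r)$. Along a further subsequence, $u/r$ therefore tends to a critical point of $P$. By Euler's identity, $P$ vanishes there. The first inequality of Lemma 2.1, applied at that point, gives $|P(u/r)|\le\|\nabla P(u/r)\|^{1/\vartheta'}$ for some $\vartheta'<1$. Consequently,

$$P_3(u)=o(r^l+r^4).$$

All other terms on the right of (14) are $O(r^4)$, so $l\ge4$.

It follows that $\langle\nabla\Phi(x),u'\rangle=O(r^5)$, that is, $u'^\top Qu'+\langle\nabla P_3(u),u'\rangle=O(r^5)$. Substituting this into (14), we obtain

$$\Phi(x)-\Phi(x^*)=-\tfrac12u'^\top Qu'-P_4(v)+o(r^4).$$

If $Q\succeq0$, the right side is eventually negative, while the left side is positive. Hence $l>3$ is impossible in that case. □

**Theorem 3.1** (Possible rates) *Under Assumption 3.1, $\{z^k\}$ converges to a point $z^*=(x^*,y^*,\lambda^*)$ with $x^*$ stationary, and exactly one of the following holds:*

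(i) *the convergence is linear;*

(ii) *$\|z^k-z^*\|\asymp k^{-1}$;*

(iii) *$\|z^k-z^*\|\asymp k^{-\sigma}$ for a rational $\sigma\in(0,\frac12]$, and $x^*$ is a strict saddle point.*

*In particular, $\|z^k-z^*\|=O(1/k)$ whenever $x^*$ is not a strict saddle point.*

*Proof* Convergence follows from Lemma 3.2, whose proof gives (i) when $x^*=0$. Otherwise, apply Lemmas 3.4 and 3.5 with $\sigma=1/(l-2)$. □

*Remark 3.1* Lemmas 3.3–3.5 use the algorithm only through convergence and (12). The iterative half thresholding algorithm $x^+=H(x-\frac2\alpha D^\top(Dx-b))$ with $\alpha>2\|D\|^2$ lowers $\Phi$ by at least $(\frac\alpha2-\|D\|^2)\|\Delta x\|^2$. On its final support, it satisfies the first line of (11) without the term in $e$. The same proofs, with $e$ omitted, give the three alternatives for that algorithm. This extends the rate results for it in [9, 10] to arbitrary limits.

*Remark 3.2* For $b=0$ and $x\ne0$ with support $S$, one has $\langle\nabla\Phi_S(x),x\rangle=\frac12f(x)+2\|Dx\|^2>0$. The origin is then the only stationary point, so under Assumption 3.1 a test with $b=0$ can only exhibit case (i).

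## 4 Examples attaining every rate

Fix $\alpha>0$, $\beta>2$ and $\gamma>0$. The exponent $1$ already occurs in one dimension, for an open set of initial points.

*Example 4.1* Choose $x^*>\kappa$ so large that $d:=(\gamma/8)^{1/2}(x^*)^{-3/4}$ satisfies $\beta d^2<\alpha$. Take $D=(d)$ and $b=3dx^*$. Then $\Phi'(x^*)=\Phi''(x^*)=0$, and $\Phi'>0$ on $(x^*,\infty)$. For $k\ge1$, the iteration is

$$x^+=h\Bigl(\bigl(1-\tfrac{\beta d^2}\alpha\bigr)x+\tfrac{(\beta-2)d}\alpha y+\tfrac{\beta db}\alpha\Bigr),\qquad y^+=\rho y+(1-\rho)(dx^+-b).$$

Let $y^*=dx^*-b$. By monotonicity, the quadrant $\{x>x^*,\,y>y^*\}$ is invariant. By Lemma 3.2, its orbits converge to $(x^*,y^*)$.

The Jacobian at this point has positive entries and fixes $(1,d)^\top$. By the Perron–Frobenius theorem, it has a positive left eigenvector $\ell$ with eigenvalue $1$. The positive numbers $L_k=\langle\ell,(x^k-x^*,y^k-y^*)\rangle$ satisfy $L_{k+1}=L_k+O(L_k^2)$, so the convergence is not linear.

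Theorem 3.1 now gives $\|z^k-z^*\|\asymp1/k$. This applies to all $z^0$ near any triple $(x,y,-2y)$ with $(x,y)$ in the quadrant.

For the other exponents, we use the reduced function of a degenerate point. Let $x^*$ be a stationary point with positive entries, and let $Q=\nabla^2\Phi(x^*)$. Choose linear coordinates $(\xi,\xi')$ centered at $x^*$ such that $\{\xi'=0\}$ corresponds to $\ker Q$. The Hessian with respect to $\xi'$ is nonsingular, so the equation $\partial_{\xi'}\Phi=0$ has a local analytic solution $\xi'_*(\xi)=O(\|\xi\|^2)$. The *reduced function* is

$$\mathcal R(\xi)=\Phi(\xi,\xi'_*(\xi))-\Phi(x^*)=O(\|\xi\|^3).$$

Its Taylor polynomial of any order can be prescribed.

**Lemma 4.1** *Let $K\ge4$, and let $\mathcal P$ be the space of polynomials on $R^{n_0}$ whose terms have degrees between $3$ and $K$. For each $F_0\in\mathcal P$, there are an invertible matrix $D$ with $\beta\|D\|^2<\alpha$, a vector $b$, and a stationary point $x^*$ with all entries greater than $\kappa$, such that $\dim\ker Q=n_0$ and, in suitable coordinates, $\mathcal R(\xi)=F_0(\xi)+O(\|\xi\|^{K+1})$.*

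*Proof* (a) We first represent each $F\in\mathcal P$ by a cubic polynomial. For each monomial $\mathfrak m$ in $\xi$ of degree between $2$ and $K-2$, introduce variables $\eta_{\mathfrak m},\mu_{\mathfrak m}$ and fix a factorization $\mathfrak m=\xi_i\mathfrak m'$. For monomials of degree one, let $\eta_{\mathfrak m}$ mean $\mathfrak m$.

Write each monomial of $F$ in a fixed way as $\xi_i\xi_j\mathfrak m$, and replace $\mathfrak m$ by $\eta_{\mathfrak m}$. Call the result $\tilde F$. With $\zeta=(\xi,\eta,\mu)$, put

$$\Theta_F(\zeta)=\sum_{\mathfrak m}\mu_{\mathfrak m}(\eta_{\mathfrak m}-\xi_i\eta_{\mathfrak m'})+\tilde F=\langle\mu,\eta\rangle+C_F(\zeta).$$

Here $C_F$ is a cubic form that depends affinely on $F$. The equations $\partial_\mu\Theta_F=0$ force $\eta_{\mathfrak m}=\mathfrak m$, so the critical value of $\Theta_F$ with respect to $(\eta,\mu)$ is $F(\xi)$.

Cubes of linear forms span the cubic forms. Choose linear forms whose cubes are a basis, and let these forms and their negatives be the rows of a matrix $L$. Then $L$ is injective, and

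$$C_F(\zeta)=\frac1{16}\sum_{i=1}^nc_i(F)(L\zeta)_i^3$$

with affine functions $c_i$. Adding the same large constant to the coefficients of opposite rows makes all $c_i$ positive near $F_0$. Complete $L$ to an invertible matrix $(L,L')$.

(b) Let $\phi(t)=\sqrt{1+t}-1-\frac t2+\frac{t^2}8=\frac{t^3}{16}+O(t^4)$. Introduce further variables $\omega$ and a parameter $\epsilon$, and define

$$\Theta_{F,\epsilon}(\zeta,\omega)=\langle\mu,\eta\rangle+\|\omega\|^2+\epsilon^{-3}\sum_ic_i(F)\phi(t_i),\qquad t=\epsilon(L\zeta+\epsilon L'\omega).$$

This function extends analytically to $\epsilon=0$, where it equals $\Theta_F+\|\omega\|^2$. Its quadratic part is always $\langle\mu,\eta\rangle+\|\omega\|^2$. Hence its critical value with respect to $\xi'=(\eta,\mu,\omega)$ is analytic in $(F,\epsilon,\xi)$.

Let $\mathcal J(F,\epsilon)\in\mathcal P$ be the Taylor polynomial of order $K$ in $\xi$ of this critical value. Since $\mathcal J(F,0)=F$, the implicit function theorem gives $F_\epsilon\to F_0$ with $\mathcal J(F_\epsilon,\epsilon)=F_0$.

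(c) Let $\epsilon>0$ be small and write $c_i=c_i(F_\epsilon)$. Put $x_i^*=(c_i\epsilon^{-3}/\gamma)^2$ and $x_i=x_i^*(1+t_i)$. Then $\Theta_{F_\epsilon,\epsilon}-\gamma\sum_i\sqrt{x_i}$ is a polynomial of degree two, with quadratic part

$$\langle\mu,\eta\rangle+\|\omega\|^2+\frac1{8\epsilon}\sum_ic_i(L\zeta+\epsilon L'\omega)_i^2.$$

This form is at least $(c'/\epsilon-\frac12)\|\zeta\|^2+(1-C'\epsilon)\|\omega\|^2$, with $c',C'>0$ independent of $\epsilon$. It is therefore positive definite, and the polynomial equals $\|Dx-b\|^2$ plus a constant, for an invertible $D$.

The same form is $O(\epsilon^{-4}\|t\|^2)=O(\epsilon^8\|x-x^*\|^2)$. Thus $\|D\|\to0$ and $x_i^*\to\infty$ as $\epsilon\downarrow0$. Every sufficiently small $\epsilon$ gives the required data. □

**Lemma 4.2** *Let $\beta\|D\|^2<\alpha$, and let $x^*$ be a stationary point with all entries greater than $\kappa$. Then $T$ has a locally invariant $C^2$ manifold through $(x^*,0)$, parametrized by $\xi$, on which*

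$$\xi^+=\xi-B\nabla\mathcal R(\xi)+O\bigl(\|\xi\|\,\|\nabla\mathcal R(\xi)\|\bigr)\tag{15}$$

*for a symmetric matrix $B\succ0$.*

*Proof* The point $(x^*,0)$ is fixed. Near it, $T$ is analytic and is described by (11). Let $T'$ be its Jacobian there. Linearizing (11) shows that the fixed vectors of $T'$ form the space $\ker Q\times\{0\}$. It also shows that $T'(v,e)=0$ implies $e=Dv$ and $Gv=0$. Since $G\succ0$, the matrix $T'$ is invertible.

Let $V_2(v,e)=\frac12v^\top Qv+c_0\|e\|^2$. The second-order terms of (10) give

$$V_2(T'w)\le V_2(w)-c_1\|T'w-w\|^2.$$

The Hermitian extension of this inequality shows that $T'$ has no eigenvalue of modulus one other than $1$. If $T'w=w+w_0$ with $w_0\in\ker Q\times\{0\}$, then $V_2(T'w)=V_2(w)$, so $w_0=0$. Thus the eigenvalue $1$ has no nontrivial Jordan block.

By Lemma 2.4, there is a locally invariant manifold on which $(\xi',e)$ is a $C^2$ function of $\xi$ with zero derivative at $0$. On this manifold, $\Delta\xi'$ and $\Delta e$ are $O(\|\xi\|\|\Delta\xi\|)$. Let $U=\partial x/\partial\xi$. Eliminating $e$ from (11) gives

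$$\nabla\Phi(x)=-WU\Delta\xi+O(\|\xi\|\|\Delta\xi\|),\qquad W=\alpha I+\nabla^2f(x^*)+\tfrac{2(\beta-2)}\beta D^\top D.$$

Since $x_i^*>\kappa$, we have $W\succeq\frac34\alpha I$.

Furthermore, $\xi'-\xi'_*(\xi)=O(\|\partial_{\xi'}\Phi\|)=O(\|\Delta\xi\|)$, and the mixed derivatives $\partial_\xi\partial_{\xi'}\Phi$ vanish at $x^*$. Therefore

$$\nabla\mathcal R(\xi)=U^\top\nabla\Phi(x)+O(\|\xi\|\|\Delta\xi\|)=-U^\top WU\Delta\xi+O(\|\xi\|\|\Delta\xi\|).$$

This gives (15) with $B=(U^\top WU)^{-1}$. □

We next choose a polynomial that produces a given exponent for every matrix $B$.

**Lemma 4.3** *For each rational $l\ge4$, there is a polynomial $F$, with terms of degrees $3$ and $4$ only, that has the following property. If $B\succ0$ and $\xi\mapsto\xi^+$ is a continuous map near $0$ with*

$$\xi^+=\xi-B\nabla F(\xi)+O\bigl(\|\xi\|\,\|\nabla F(\xi)\|+\|\xi\|^l\bigr),\tag{16}$$

*then every neighborhood of $0$ contains an orbit with $\|\xi^k\|\asymp k^{-1/(l-2)}$.*

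*Proof* For $l=4$, take $F(\xi)=\xi^4$ on $R$ and a small positive initial point. For $l>4$, write $l=4+q/\nu$ with integers $q\ge4$ and $\nu\ge2$, and put $p=q+\nu$.

(a) *The polynomial.* Let $\chi=(\eta_2,\dots,\eta_{p-2},\mu_2,\dots,\mu_{p-2})$, $\zeta=(u,\chi)$ and $\eta_1=u$. Define

$$\Psi(s,\zeta)=\sum_{j=2}^{p-2}\mu_j(\eta_j-u\eta_{j-1})+\frac sq\,u^2\eta_{q-2}-\frac1p\,u^2\eta_{p-2}.$$

For $\xi=(s,\hat\xi)$ with $\hat\xi=s\zeta$, let $F(\xi)=s^3\Psi(s,\zeta)$. This is a polynomial in $\xi$ with terms of degrees 3 and 4, and

$$\partial_sF=s^2\bigl(3\Psi+s\Psi_s-\langle\zeta,\nabla_\zeta\Psi\rangle\bigr),\qquad\nabla_{\hat\xi}F=s^2\nabla_\zeta\Psi.\tag{17}$$

The vector $g:=\nabla_\chi\Psi$ has the form

$$g=(J+uJ_1)\chi+u^2(v_0+sv_1),\qquad J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\tag{18}$$

with constant $J_1,v_0,v_1$. It vanishes at a point $\chi_*(s,u)=O(u^2)$, at which $\eta_j=u^j$. Thus

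$$\psi(s,u):=\Psi(s,u,\chi_*)=\frac{su^q}q-\frac{u^p}p.$$

We look for an orbit near the curve $s=u^\nu$, $\chi=\chi_*$, on which $F\asymp s^l$.

(b) *Coordinates.* Obtain $\hat B$ from $B$, and $B'$ from $\hat B$, by deleting the first row and column. The matrix $JB'$ is similar to the symmetric matrix $(B')^{1/2}J(B')^{1/2}$. So it has a real eigenbasis, with nonzero eigenvalues $\omega_i$. Let $g_i$, $i\ge1$, be the coordinates of $g$ in this basis.

Put $b_0=1/(B^{-1})_{11}$, $b_1=1/(\hat B^{-1})_{11}$ and

$$\tilde s=b_0(B^{-1}\xi)_1,\qquad\tilde u=b_1(\hat B^{-1}\zeta)_1.$$

Then $\tilde s/s-1$ is a linear form in $\zeta$, and $\tilde u-u$ is a linear form in $\chi$. Hence $(s,u,\chi)\mapsto(\tilde s,\tilde u,g)$ is a local diffeomorphism at $0$.

The function $\varphi(a)=(\frac4q-1)a^q+(1-\frac3p)a^p$ has $\varphi(1)=\frac4q-\frac3p>0$. Fix $\theta\in(0,1)$ with $\varphi>0$ on $[1-\theta,1+\theta]$. For $s>0$, we use the coordinates $(\tau,X)$ given by

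$$\tau=\tilde s^{1/\nu},\qquad a=\frac{\tilde u}\tau=1+\theta X_0,\qquad X_i=\frac{g_i}{\tau^{p-3/2}}\quad(i\ge1).$$

Let $\Omega$ be the region $0<\tau\le\tau_0$, $\max_{i\ge0}|X_i|\le1$. All estimates below are uniform on $\Omega$ as $\tau\to0$.

(c) *One step.* On $\Omega$,

$$s=\tau^\nu(1+O(\tau)),\quad u=a\tau+O(\tau^2),\quad\chi=O(\tau^2),\quad\chi-\chi_*=O(\tau^{p-3/2}).$$

By (18), $\partial_ug=O(\tau)$ and $\partial_sg=O(\tau^2)$. Comparing $\chi$ with $\chi_*$, we find that $\Psi-\psi$, $\Psi_s-\psi_s$ and $\langle\chi,g\rangle$ are $o(\tau^p)$, and that $\Psi_u-\psi_u=o(\tau^{p-1})$. Together with (17), this gives

$$\partial_sF=s^2\tau^p(\varphi(a)+o(1)),\qquad\Psi_u=\tau^{p-1}(a^{q-1}-a^{p-1}+o(1)),$$

and $\nabla F=O(s^2\tau^{p-3/2})$. Since $\|\xi\|\asymp s=O(\tau^2)$ and $s^l\asymp s^3\tau^p$, the error term in (16) is $o(s^2\tau^p)$. Therefore

$$\Delta\tilde s=-b_0s^2\tau^p(\varphi(a)+o(1)),\qquad\text{so that}\qquad-\Delta\tilde s\asymp\tilde s^{\,l-1}.\tag{19}$$

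In particular, $\tau^+/\tau=1+O(s\tau^p)$.

We also have $\Delta s=O(s^2\tau^{p-3/2})$ and $\Delta\hat\xi=-s^2\hat B\nabla_\zeta\Psi+O(s^2\tau^p)$. From $s^+\Delta\zeta=\Delta\hat\xi-\zeta\Delta s$, we obtain

$$\Delta\zeta=-s\hat B\nabla_\zeta\Psi+O(s\tau^{p-1/2}).$$

Consequently, $\Delta\tilde u=-b_1s\Psi_u+O(s\tau^{p-1/2})$ and $\Delta\chi=-sB'g+O(s\tau^{p-1})$. By (18),

$$\Delta g=J\Delta\chi+O(\tau\|\Delta\zeta\|+|\Delta s|)=-sJB'g+O(s\tau^{p-1}).$$

In the coordinates $X$, these relations read

$$\theta\,\Delta X_0=b_1s\tau^{p-2}(a^{p-1}-a^{q-1}+o(1)),\qquad\Delta X_i=-s(\omega_iX_i+o(1))\quad(i\ge1).\tag{20}$$

Call $i$ *stable* if $i\ge1$ and $\omega_i>0$, and *unstable* otherwise. For small $\tau_0$, (19) and (20) give the following on $\Omega$:

- $\tau/2\le\tau^+<\tau$;
- $|X_i^+|\le1$ for stable $i$;
- $X_iX_i^+>1$ for unstable $i$ with $|X_i|=1$.

(d) *The orbit.* Fix $N$. Consider the compact box of sequences $(\tau^{(k)},X^{(k)})$, $0\le k\le N$, with $2^{-k}\tau_0\le\tau^{(k)}\le\tau_0$ and $|X_i^{(k)}|\le1$. Define a continuous self-map of this box by making the following replacements simultaneously, for all $k<N$.

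- Replace $\tau^{(k+1)}$ and the stable $X_i^{(k+1)}$ by the corresponding coordinates of the image of the $k$th point.
- Replace each unstable $X_i^{(k)}$ by the projection of $X_i^{(k)}+X_i^{(k+1)}-(X_i^{(k)})^+$ onto $[-1,1]$.

Leave all other entries unchanged. By Brouwer's theorem, there is a fixed point. At this point, an unstable $X_i^{(k)}$ with $k<N$ cannot equal $\pm1$, because the third property in (c) would move it inward. Hence $X_i^{(k+1)}=(X_i^{(k)})^+$ for every $i$, and the fixed point is an orbit segment in $\Omega$.

Letting $N\to\infty$ and using compactness gives an infinite orbit in $\Omega$. By (19), $\tilde s^{\,2-l}$ increases at each step by an amount between two positive constants. Since $\|\xi\|\asymp\tilde s$, the assertion follows. □

It remains to reach such an orbit from the origin. We add columns that are active only in the first two iterations and use them to steer the other variables.

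**Lemma 4.4** *Let $D$ be invertible with $\beta\|D\|^2<\alpha$, and let $\{\bar z^k\}$ be any sequence generated by (5) for $(D,b)$. Then there are an invertible $\hat D$ with $\beta\|\hat D\|^2<\alpha$ and a vector $\hat b$ such that the sequence generated for $(\hat D,\hat b)$ from $\hat z^0=0$ satisfies*

$$\hat x^k=(\bar x^k,0),\qquad\hat\lambda^k=-2\hat y^k=(\bar\lambda^k,\tilde\lambda^k)\qquad(k\ge3),$$

*where $\{\tilde\lambda^k\}$ converges linearly.*

*Proof* From the zero initial point, (5) gives $x^1=H(\frac\beta\alpha D^\top b)$ and then follows (8).

(a) *Two scalar problems.* For scalar data $(d,b')$ with $d>0$, write $\xi_k$ for the $k$th $x$-iterate. Put $\theta=\beta d^2/\alpha$, $t_1=\beta db'/\alpha$ and $\pi_k=d\lambda^k/\alpha$. Then $\pi_0=0$ and

$$\xi_k=h(t_k),\qquad\pi_k=\rho(\pi_{k-1}+t_1-\theta\xi_k),\qquad t_{k+1}=\xi_k+2\pi_k-\pi_{k-1}.\tag{21}$$

In this step, we measure $\xi_k,t_k,\pi_k$ in units of $\kappa$, so the threshold is $\frac32$. If $\theta\le1$, then $0\le\pi_k\le2\rho t_1$ as long as $0\le\xi_j\le t_1$ for $j\le k$. Under these conditions, $\xi_k=0$ implies

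$$t_{k+1}=2\rho t_1-(1-2\rho)\pi_{k-1}\in[0,2\rho t_1].\tag{22}$$

So the iterate stays at zero once it is there, provided that $2\rho t_1<\frac32$.

First let $\theta=1$ and $t_1>\frac32$, and put $\delta=t_1-\xi_1=1/(2\sqrt{\xi_1})<\frac12$. Then $t_2=\xi_1+2\rho\delta$ increases continuously and without bound as $t_1$ increases.

- As $t_1\downarrow\frac32$, we have $t_2\to1+\rho<\frac32$ and $2\rho t_1\to3\rho<\frac32$. Near this limit, only $\xi_1$ is nonzero.
- As $t_2\downarrow\frac32$, we have $\xi_2\to1$. In the limit, $t_3=1+\rho+\rho(1-2\rho)\delta<\frac32$ and $2\rho t_1=3\rho+2\rho(1-2\rho)\delta<\frac32$. Near this limit, exactly $\xi_1$ and $\xi_2$ are nonzero.

These finitely many strict inequalities persist for $\theta$ slightly below 1. We thus obtain $d$ with $\beta d^2<\alpha$ and numbers $b'_1,b'_2$ such that, for the data $(d,b'_j)$, the iterate $\xi_{j,k}$ is positive for $1\le k\le j$ and zero for $k>j$. By (22), this remains true if the arguments of $h$ in (21) are perturbed by uniformly small amounts.

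(b) *The steering sequence.* Put $\lambda^0=0$ and $x^1=H(\frac\beta\alpha D^\top b)$. The odd function $h(t)-t/2$ is onto $R$, since its range contains $[-\frac34\kappa,\frac34\kappa]$ and $(\frac14\kappa,\infty)$. Choose a vector $t$ with

$$H(t)-\tfrac12t=\bar x^2-\tfrac1\alpha D^\top\bar\lambda^1-\tfrac12x^1.$$

Set $x^2=H(t)$ and $\lambda^1=\frac\alpha2D^{-\top}(t-x^1)$. Set also $\lambda^k=\bar\lambda^k$ for $k\ge2$ and $x^k=\bar x^k$ for $k\ge3$. Then the second equation of (8) holds for all $k\ge1$. The first holds with $b$ replaced by $b-v_k$, where

$$v_k:=b-Dx^k-\frac{\lambda^k-\rho\lambda^{k-1}}{\rho\beta}$$

vanishes for $k\ge3$.

(c) *Coupling.* Let $\mathbf 1\in R^N$ be the vector of ones. For vectors $a_1,a_2$, put

$$\hat D=\begin{pmatrix}D&\frac1Na_1\mathbf 1^\top&\frac1Na_2\mathbf 1^\top\\0&dI_N&0\\0&0&dI_N\end{pmatrix},\qquad\hat b=\begin{pmatrix}b\\b'_1\mathbf 1\\b'_2\mathbf 1\end{pmatrix}.$$

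From the zero initial point, the $N$ entries of the $j$th added block keep a common value $\xi_{j,k}$. They obey (21), with the argument of $h$ perturbed by $\frac\beta{\alpha N}\langle a_j,b\rangle$ at the first step and by $\frac1{\alpha N}\langle a_j,2\lambda^k-\lambda^{k-1}\rangle$ at step $k+1$. The first block obeys (8), with $b$ replaced by $b-\xi_{1,k}a_1-\xi_{2,k}a_2$.

Insert the sequence from (b), which is bounded by Lemma 3.2. For bounded $a_1,a_2$, the perturbations are uniformly $O(1/N)$, so the patterns from (a) persist for large $N$. All equations of the enlarged iteration then hold provided that

$$\xi_{1,1}a_1+\xi_{2,1}a_2=v_1,\qquad\xi_{2,2}a_2=v_2.$$

The three coefficients are smooth functions of $(a_1,a_2,1/N)$. At $1/N=0$ they are positive constants, and the system is triangular and nonsingular. The implicit function theorem gives bounded solutions $a_1,a_2$ for all large $N$.

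The off-diagonal blocks of $\hat D$ have norm $O(N^{-1/2})$, so $\beta\|\hat D\|^2<\alpha$ for large $N$. Finally, (8) shows that the added multipliers converge linearly with factor $\rho$. □

**Theorem 4.1** (Attainment) *Let $\alpha>0$, $\beta>2$, $\gamma>0$ and $\sigma\in\Sigma$. Then there are an integer $n$, an invertible $D\in R^{n\times n}$ with $\alpha I-\beta D^\top D\succ0$, and $b\in R^n$, such that the sequence generated by (5) from $z^0=0$ satisfies*

$$\|z^k-z^*\|\asymp k^{-\sigma}.$$

*For $\sigma=1$, the data can be chosen so that $x^*$ is not a strict saddle point.*

*Proof* For $\sigma=1$, take a sequence from Example 4.1. For $\sigma\le\frac12$, let $l=2+1/\sigma\ge4$, and take $F$ from Lemma 4.3. Apply Lemma 4.1 with $F_0=F$ and an integer $K\ge l$. Then $\nabla\mathcal R=\nabla F+O(\|\xi\|^l)$, so the map (15) satisfies (16). Lemma 4.3 gives an orbit on the invariant manifold, that is, a sequence generated by (5) with error $\asymp k^{-\sigma}$.

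In both cases, Lemma 4.4 transfers the sequence to the zero initial point. This changes neither the order of the error nor the Hessian on the support of the limit. □

## 5 Conclusion and outlook

For $\beta>2$ and $G\succeq0$, the sublinear convergence exponents of HRADMM, taken over all dimensions and data, form exactly the set $\{1\}\cup(\mathbb Q\cap(0,\frac12])$. The set is the same if only the zero initial point is allowed. It reduces to $\{1\}$ if the limit is not a strict saddle point. Unlike its soft-shrinkage counterpart, HRADMM therefore has no linear rate, and indeed no power rate, that is valid for all data.

We have not determined the smallest dimension in which a given exponent occurs, or whether an exponent $\sigma\le\frac12$ can occur for a set of initial points of positive measure. Parameters outside Assumption 3.1, including the value $\beta=0.8$ used in the experiment of [1], are not covered.
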